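\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Fin}{\hfill$\Box$}

\title{\bf Convergence rates for Lagrangian approximations\\ of parabolic null controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
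\maketitle

\begin{abstract}
Fern\'andez-Cara, Morales and Souza compute null controls of linear parabolic
equations by truncating a Carleman weight at a level $R$ and applying Lagrangian
methods. They prove that the controls converge as $R\to+\infty$, without a rate.
For Carleman weights $\exp(\beta(x)(T-t)^{-m})$, $m\ge1$, we prove the rate
$\exp(-c(\log R)^{3/2-1/m})$, in any dimension and for all $L^2$ initial data.
We also improve their estimate of the final state and bound the errors of two
Uzawa algorithms uniformly in $R$. For their choice $m=1$, the rate
$\exp(-c\sqrt{\log R})$ is optimal up to the value of $c$: we prove a lower bound
of this form for heat equations with bounded potentials in intervals and in
radial configurations, for all data outside a hyperplane. For $m>2$, the
convergence is faster than any power of $1/R$, the multipliers also converge in
$L^2$, and the saddle-point theorem holds without truncation.
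\end{abstract}

\tableofcontents

\section{Introduction}

Consider a bounded domain $\Omega\subset\R^d$ of class $C^2$, a non-empty open set
$\omega\subset\Omega$ and a time $T>0$. We write $Q=\Omega\times(0,T)$,
$\Sigma=\partial\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. To real
coefficients $a\in W^{1,\infty}(Q)$, $a\ge a_0>0$, and $b\in L^\infty(Q)$ we associate
\[
Ly=y_t-\dv(a\nabla y)+by,\qquad L^*p=-p_t-\dv(a\nabla p)+bp .
\]
The state equation, with datum $y_0\in L^2(\Omega)$ and control $v\in L^2(Q_\omega)$, is
\begin{equation}\label{state}
Ly=v\mathbf 1_\omega\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad
y(\cdot,0)=y_0\ \text{ in }\Omega .
\end{equation}
A control is a \emph{null control} if $y(\cdot,T)=0$.

For $m\ge1$, we use the weights
\begin{equation}\label{weights}
\theta(t)=(T-t)^{-m},\qquad \rho=e^{\beta(x)\theta(t)},\qquad
\rho_0=\theta^{-3/2}\rho,\qquad \rho_R=\min(\rho,R),
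\end{equation}
where $\beta>0$ is the Fursikov--Imanuvilov function defined in \eqref{beta} and
$R\in[2,\infty]$. Let $\cU=\rho_0^{-1}L^2(Q_\omega)$, with norm
$\|v\|_{\cU}=\|\rho_0v\|_{L^2(Q_\omega)}$. Our subject is the family of extremal problems
\begin{equation}\label{problem}
\begin{cases}
\text{Minimize }\displaystyle J_R(y,v)=\frac12\iint_Q\rho_R^2|y|^2
+\frac12\iint_{Q_\omega}\rho_0^2|v|^2,\\[2mm]
\text{Subject to }\rho_Ry\in L^2(Q),\ v\in\cU\text{ and \eqref{state}}.
\end{cases}
\end{equation}
We call $(y_R,v_R)$ the minimizer and put $(\hat y,\hat v)=(y_\infty,v_\infty)$.
Since $\rho$ blows up at $T$, $\hat v$ is a null control. The problems with
$R<\infty$ are the ones solved in practice, and we want to know how far $v_R$ is
from $\hat v$. The answer involves the exponent
\[
\sigma=\frac32-\frac1m .
\]

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of
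$L^2(\Omega)$, and add a subscript $Q$ for those of $L^2(Q)$. Unless otherwise
stated, the positive constants $c$ and $C$ depend on the equation and on $\rho$,
but not on $R$ or $y_0$.

\subsection{Literature}

Problem \eqref{problem} with $R=\infty$ is due to Fursikov and Imanuvilov
\cite{FI}; see also \cite{FCG}. Fern\'andez-Cara and M\"unch used it for
computations, by a direct method in \cite{FCM1} and by duality in \cite{FCM2}.

The closest work is that of Fern\'andez-Cara, Morales and Souza \cite{FMS}. For
$m=1$, their Propositions 2.5 and 2.6 give, as $R\to+\infty$,
\begin{equation}\label{old}
\|v_R-\hat v\|_{\cU}\to0,\qquad \|y_R(\cdot,T)\|_{H^1_0}=O\Big(\frac{\log R}{R}\Big).
\end{equation}
Their Theorems 3.1 and 3.2 show that, for finite $R$, the Lagrangian and the
Augmented Lagrangian have a unique saddle-point, with multiplier $q_R\in L^2(Q)$.
Their discussion of Uzawa's algorithm rests on a coercivity constant of order
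$R^{-2}$. We know of no earlier rate for the first limit in \eqref{old}.

A different approximation, obtained by penalizing the final state, is studied in
\cite{CGL,Boyer}. Kwon \cite{Kwon} has recently obtained rates for such a
penalization under spectral summability conditions on the data. M\"unch and Souza
\cite{MS} give well-posed mixed formulations when the cost contains no state
term. These results do not concern the truncation in \eqref{problem}.

Several of our tools are borrowed. The upper bounds use Agmon's exponential
weights \cite{Agmon}, which have been applied to optimality systems in \cite{GSS}
and to weighted Bergman kernels in \cite{Delin}. The idea that complex zeros of a
Fourier--Laplace transform obstruct fast decay comes from Christ's work on Bergman
kernels \cite{Christ}. We combine it with limit operators \cite{RRS} and with the
principle that solutions appear when a weight crosses an exceptional exponent
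\cite{LM}. Weights with $m>1$ are common in fluid control; see \cite{FCGIP}.

\subsection{Plan of the paper}

We prove the following results.
\begin{itemize}
\item For every $m\ge1$ (Theorem \ref{thm:rate}),
\[
\|v_R-\hat v\|_{\cU}+R\,\|y_R(\cdot,T)\|_{H^1_0}\le Ce^{-c(\log R)^\sigma}\|y_0\|.
\]
With $m=1$, this improves both assertions in \eqref{old}.
\item For $m>2$, the saddle-point theorems of \cite{FMS} extend to $R=\infty$, and
$q_R$ converges in $L^2(Q)$ faster than any power of $1/R$
(Theorem \ref{thm:saddle}).
\item For every $m\ge1$, the error after $k$ conjugate gradient iterations on the
dual problem is at most $Ce^{-c(\log k)^\sigma}\|y_0\|$, uniformly in $R$
(Theorem \ref{thm:uzawa}).
\item For $m=1$, $a\equiv1$ and $\overline\omega\subset\Omega$, in an interval or
in a radial configuration,
$\|v_R-\hat v\|_{L^2(Q_\omega)}\ge e^{-C\sqrt{\log R}}$ for large $R$, whenever
$y_0$ lies outside a closed hyperplane (Theorem \ref{thm:lower}). Thus the
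exponent $\sigma=1/2$ in Theorem \ref{thm:rate} cannot be increased, in any
dimension.
\end{itemize}

Sections \ref{sec:rate} to \ref{sec:lower} treat these four points in order.
Section \ref{sec:end} lists what remains open.

\section{The truncation error}\label{sec:rate}

By \cite[Chapter I, Lemma 1.1]{FI}, there is $\eta\in C^2(\overline\Omega)$ with
$\eta>0$ in $\Omega$, $\eta=0$ on $\partial\Omega$ and $\nabla\eta\neq0$ in
$\overline\Omega\setminus\omega_0$, for an open set $\omega_0\Subset\omega$.
For any such function, set
\begin{equation}\label{beta}
\beta=K_1(e^{K_2}-e^{\lambda\eta}),\qquad K_2>\lambda\max\eta,\qquad
\beta_-=\min\beta>0,\qquad \beta_+=\max\beta=\beta|_{\partial\Omega}.
\end{equation}
For $m=1$, \eqref{weights} gives the weights of \cite{FMS} with
$\eta^0=\lambda\eta$. As usual, $\lambda$ and then $K_1$ are taken large, so that a
Carleman inequality holds.

\subsection{The dual problems}

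Let $P_0$ be the space of the
$p\in L^2(0,T;H^2\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))$ with $p(T)=0$.
By parabolic regularity, $L^*:P_0\to L^2(Q)$ is an isomorphism. Let $P_c$ consist
of the elements of $P_0$ that vanish near $t=T$. Let $P$ consist of the functions
with the same regularity on every $(0,T')$, $T'<T$, such that
\[
E(p):=\rho^{-1}\big(|L^*p|+\theta^{3/2}|p|\big)\in L^2(Q).
\]
Then $P_c\subset P_0\subset P$. The exponent $\sigma$ enters through the identity
\begin{equation}\label{clock}
(\theta^\sigma)'=\sigma m\,\theta^{3/2}.
\end{equation}
Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,-1]$ and to
$0$ on $[0,\infty)$, and put $\chi_s(t)=\chi(\theta(t)^\sigma-s^\sigma)$ for $s\ge0$.
This function vanishes where $\theta\ge s$, and $|\chi_s'|\le C\theta^{3/2}$.
Hence, uniformly in $s$,
\begin{equation}\label{cut}
E((1-\chi_s)p)\le C\,E(p)\,\mathbf 1_{\{\theta^\sigma\ge s^\sigma-1\}}.
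\end{equation}
In particular, $P_c$ is dense in $P$ for the norm $\|E(p)\|_Q$.

The next inequality is that of \cite{FI}. We recall its proof because we need all
$m\ge1$ and the boundary term.

\begin{lemma}\label{lem:carleman}
If $\lambda$ is large enough and $K_1$ is large enough, depending on $\lambda$,
$K_2$ and $m$, then every $p\in P$ satisfies
\begin{multline}\label{carleman}
\|p(0)\|^2+\iint_Q\rho^{-2}\big(\theta^3|p|^2+\theta|\nabla p|^2\big)
+\iint_\Sigma\rho^{-2}\theta|\partial_\nu p|^2\\
\le C\Big(\iint_Q\rho^{-2}|L^*p|^2+\iint_{Q_\omega}\rho_0^{-2}|p|^2\Big).
\end{multline}
\end{lemma}

\begin{proof}
We may assume $p\in P_c$. Let $\tilde\theta>0$ be smooth, equal to $t^{-m}$ near
$0$ and to $\theta$ on $[T/2,T)$. Then $|\tilde\theta'|\le C\tilde\theta^2$ and
$|\tilde\theta''|\le C\tilde\theta^3$. Put $\varphi=\beta\tilde\theta$,
$w=e^{-\varphi}p$, $\tau=K_1\tilde\theta e^{\lambda\eta}$ and
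\[
X=2a\nabla\varphi=-2a\lambda\tau\nabla\eta,\qquad
V=a|\nabla\varphi|^2+\varphi_t,\qquad g=-2a\lambda^2\tau|\nabla\eta|^2 .
\]
With $A_1w=\dv(a\nabla w)+Vw$ and $A_2w=w_t+X\cdot\nabla w+gw$, we have
$A_1w+A_2w=-e^{-\varphi}L^*p+O(\lambda^2\tau)w$. Integration by parts gives
\begin{align*}
(A_1w,A_2w)_Q={}&\frac12\iint_\Sigma a\,X\cdot\nu\,|\partial_\nu w|^2
+\iint_Q\Big(\frac{a_t+\dv(aX)}2-ag\Big)|\nabla w|^2\\
&-\iint_Qa\big(DX\,\nabla w+w\nabla g\big)\cdot\nabla w
+\iint_Q\Big(gV-\frac{V_t+\dv(VX)}2\Big)w^2 .
\end{align*}
Here $X\cdot\nu\ge c\lambda\tau$ on $\Sigma$,
$DX=-2a\lambda^2\tau\nabla\eta\otimes\nabla\eta+O(\lambda\tau)$ and
$|aw\nabla g\cdot\nabla w|\le\lambda\tau|\nabla w|^2+C\lambda^5\tau w^2$.
The terms $V_t$, $g\varphi_t$ and $\dv(\varphi_tX)$ are
$O(K_1^2\tilde\theta^3)$, with a constant independent of $K_1\ge1$.
For large $K_1$, these terms, $\lambda^5\tau$ and $\lambda^4\tau^2$ are all bounded
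by $\tau^3$. Since $2(A_1w,A_2w)_Q\le\|A_1w+A_2w\|_Q^2$, we obtain
\[
c\iint_\Sigma\lambda\tau|\partial_\nu w|^2
+\iint_Q\Big[(a^2\lambda|\nabla\eta|^2-C)\lambda\tau|\nabla w|^2
+(a^2\lambda|\nabla\eta|^4-C)\lambda^3\tau^3w^2\Big]\le\|e^{-\varphi}L^*p\|_Q^2,
\]
with $C$ independent of $\lambda$. For large $\lambda$, both parentheses are at
least $1$ outside $\omega_0$. The gradient term on $\omega_0$ is estimated by
multiplying $L^*p$ by $\vartheta^2\tilde\theta e^{-2\varphi}p$ and integrating by
parts, where $\vartheta\in C_c^\infty(\omega)$ equals $1$ on $\omega_0$.
This bounds the parts of the integrals in \eqref{carleman} over $t>T/2$.
Finally, the $L^2(H^2)\cap H^1(L^2)$ norm of $p$ on $(0,T/2)$ is controlled by the
$L^2$ norms of $L^*p$ on $(0,3T/4)$ and of $p$ on $(T/2,3T/4)$.
This bounds the remaining terms.
\end{proof}

From now on, the parameters are fixed so that \eqref{carleman} holds. Set
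\[
B_R(p,r)=\iint_Q\rho_R^{-2}L^*p\,L^*r+\iint_{Q_\omega}\rho_0^{-2}p\,r,\qquad
\|p\|_P^2=B_\infty(p,p).
\]
Put $P^R=P_0$ for $R<\infty$ and $P^\infty=P$. Then $(P^R,B_R)$ is a Hilbert space,
$B_R(p,p)\ge\|p\|_P^2$, and $\|p\|_P$ is equivalent to $\|E(p)\|_Q$.
By \eqref{carleman}, there is a unique $p_R\in P^R$ with
\begin{equation}\label{dual}
B_R(p_R,r)=-(y_0,r(0))\qquad\forall r\in P^R,
\end{equation}
and $B_R(p_R,p_R)\le C\|y_0\|^2$. We write $q_R=L^*p_R$, $\hat p=p_\infty$ and
$\hat q=q_\infty$. The following characterization is known \cite{FI,FMS}.

\begin{proposition}\label{prop:dual}
For $R\in[2,\infty]$, the unique solution to \eqref{problem} is
$y_R=-\rho_R^{-2}q_R$, $v_R=\rho_0^{-2}p_R|_{Q_\omega}$. The minimal value is
$V_R=-\frac12(y_0,p_R(0))$. For all admissible $(y,v)$ and all $p\in P^R$,
\begin{align}
J_R(y,v)&=V_R+J_R(y-y_R,v-v_R),\label{pyth1}\\
B_R(p,p)+2(y_0,p(0))&=-2V_R+B_R(p-p_R,p-p_R).\label{pyth2}
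\end{align}
\end{proposition}

\begin{proof}
A function $y\in L^2(Q)$ solves \eqref{state} if and only if
\begin{equation}\label{transp}
(y,L^*r)_Q=\iint_{Q_\omega}vr+(y_0,r(0))\qquad\forall r\in P_0 .
\end{equation}
So the stated pair is admissible. For admissible pairs, \eqref{transp} extends to
$r\in P^R$ by density. Subtracting two such identities with $r=p_R$ shows that
$(y-y_R,v-v_R)$ is orthogonal to $(y_R,v_R)$ for the form $J_R$. This gives
\eqref{pyth1}. The rest follows from \eqref{dual} and
$2J_R(y_R,v_R)=B_R(p_R,p_R)$.
\end{proof}

\subsection{Additional decay of the optimal solutions}

Let $s_R=(\log R)/\beta_+$ and $\theta_R=\min(\theta,s_R)$. Then
\begin{equation}\label{sR}
\rho_R=\rho\ \text{ where }\theta\le s_R,\qquad \rho_R\le e^{\beta_+\theta_R}\ \text{ in }Q.
\end{equation}

\begin{lemma}\label{lem:agmon}
There are $\kappa_0,C>0$ with the following property. Let $0\le\kappa\le\kappa_0$,
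$R\in[2,\infty]$, $g\in L^2(\Omega)$ and $e^{\kappa\theta_R^\sigma}\rho_Rf\in L^2(Q)$.
If $p\in P^R$ satisfies $B_R(p,r)=(g,r(0))+(f,L^*r)_Q$ for all $r\in P^R$, then
\[
\|e^{\kappa\theta_R^\sigma}\rho_R^{-1}L^*p\|_Q+\|e^{\kappa\theta_R^\sigma}\rho_0^{-1}p\|_Q
\le C\big(\|g\|+\|e^{\kappa\theta_R^\sigma}\rho_Rf\|_Q\big).
\]
\end{lemma}

\begin{proof}
The function $\mu=\exp(\kappa\min(\theta_R,n)^\sigma)$ is Lipschitz and constant
near $T$, so multiplication by $\mu$ preserves $P^R$. With $u=\mu p$ and $k=\mu'/\mu$,
\[
\mu L^*p=L^*u+ku,\qquad \mu^{-1}L^*(\mu u)=L^*u-ku .
\]
The choice $r=\mu u$ therefore gives
\[
B_R(u,u)-\|\rho_R^{-1}ku\|_Q^2=\mu(0)(g,u(0))+(\mu f,L^*u-ku)_Q .
\]
Where $k\ne0$ we have $\rho_R=\rho$. By \eqref{clock} and \eqref{carleman},
\[
\|\rho_R^{-1}ku\|_Q\le\kappa\sigma m\|\rho_0^{-1}u\|_Q\le C\kappa B_R(u,u)^{1/2}.
\]
If $C\kappa_0\le1/2$, it follows that
$B_R(u,u)^{1/2}\le C(\|g\|+\|\mu\rho_Rf\|_Q)$. The same bound then holds for
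$\|\mu\rho_R^{-1}L^*p\|_Q+\|\mu\rho_0^{-1}p\|_Q$. Let $n\to\infty$.
\end{proof}

In particular, for all $R\in[2,\infty]$,
\begin{equation}\label{decay}
\|e^{\kappa_0\theta_R^\sigma}\rho_R^{-1}q_R\|_Q
+\|e^{\kappa_0\theta_R^\sigma}\rho_0^{-1}p_R\|_Q\le C\|y_0\|.
\end{equation}

\subsection{The rate of convergence}

\begin{theorem}\label{thm:rate}
Let $m\ge1$. For all $y_0\in L^2(\Omega)$ and $2\le R<\infty$,
\begin{align}
\|v_R-\hat v\|_{\cU}+\|\rho_Ry_R-\rho\hat y\|_Q&\le Ce^{-c(\log R)^\sigma}\|y_0\|,\label{rate1}\\
\|y_R(\cdot,T)\|_{H^1_0(\Omega)}&\le CR^{-1}e^{-c(\log R)^\sigma}\|y_0\|.\label{rate2}
\end{align}
\end{theorem}

\begin{proof}
We compare \eqref{pyth2} for the indices $R$ and $\infty$. For $p=p_R$ we have
$B_\infty(p,p)\le B_R(p,p)$. For $p=\chi_{s_R}\hat p\in P_c$ the two forms
coincide, by \eqref{sR}. These two choices give
\begin{equation}\label{sandwich}
\|p_R-\hat p\|_P^2\le2(V_\infty-V_R)\le\|(1-\chi_{s_R})\hat p\|_P^2 .
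\end{equation}
By \eqref{cut} and \eqref{decay}, the last term is at most
$Ce^{-2\kappa_0s_R^\sigma}\|y_0\|^2$. Also, \eqref{pyth1} at $(\hat y,\hat v)$ yields
\[
2(V_\infty-V_R)=\|v_R-\hat v\|_{\cU}^2+\|\rho_R(y_R-\hat y)\|_Q^2
+\iint_Q(\rho^2-\rho_R^2)|\hat y|^2 .
\]
Since $(\rho-\rho_R)^2\le\rho^2-\rho_R^2$, we get \eqref{rate1}.

Next, let $\tau=\min\{T,(\beta_-/(2\log R))^{1/m}\}$ and $I=(T-\tau,T)$.
On $\Omega\times I$ we have $\rho\ge R^2$, $\rho_R=R$, $\theta_R=s_R$ and
$\rho_0\ge c\rho^{1/2}\ge cR$. So \eqref{decay} gives
\[
\|y_R\|_{L^2(\Omega\times I)}+\|v_R\|_{L^2(\omega\times I)}
\le CR^{-1}e^{-\kappa_0s_R^\sigma}\|y_0\|.
\]
The function $z=\tau^{-1}(t-T+\tau)y_R$ vanishes at $T-\tau$ and satisfies
$|Lz|\le|v_R|\mathbf 1_\omega+\tau^{-1}|y_R|$ on $\Omega\times I$.
By parabolic regularity,
\[
\|y_R(\cdot,T)\|_{H^1_0}\le C(\log R)^{1/m}R^{-1}e^{-\kappa_0s_R^\sigma}\|y_0\|.
\]
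The logarithmic factor is absorbed by taking $c<\kappa_0\beta_+^{-\sigma}$.
\end{proof}

\section{The Lagrangians without truncation}\label{sec:saddle}

Write the solution to \eqref{state} as $y=Mv+\overline y$, where $\overline y$
corresponds to $v=0$. Then $M^*L^*p=p|_{Q_\omega}$ for $p\in P_0$.
As in \cite{FMS}, for $K\ge0$ we set
\[
\mathcal L_{R,K}(y,v,q)=J_R(y,v)-(q,Mv+\overline y-y)_Q+\frac K2\|Mv+\overline y-y\|_Q^2,
\]
where $\rho_Ry\in L^2(Q)$, $v\in\cU$ and $q\in L^2(Q)$. We now allow $R=\infty$.

This function is continuous, convex and quadratic in $(y,v)$, and affine in $q$.
Its saddle-points are therefore the solutions to
\[
y=Mv+\overline y,\qquad y=-\rho_R^{-2}q,\qquad v=\rho_0^{-2}M^*q .
\]
Write $q=L^*p$ with $p\in P_0$. By \eqref{transp} and density, the system says that
$p=p_R$. For finite $R$ we recover the saddle-point $(y_R,v_R,q_R)$ of \cite{FMS}.
For $R=\infty$, a saddle-point exists if and only if $\hat p\in P_0$.

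\begin{theorem}\label{thm:saddle}
Let $m>2$, so that $\sigma>1$. For all $y_0\in L^2(\Omega)$ and $K\ge0$,
$\mathcal L_{\infty,K}$ has a unique saddle-point, namely $(\hat y,\hat v,\hat q)$.
Moreover, $\rho^N\hat q\in L^2(Q)$ for every $N$, and
\[
\|q_R-\hat q\|_Q\le Ce^{-c(\log R)^\sigma}\|y_0\|,\qquad 2\le R<\infty .
\]
\end{theorem}

\begin{proof}
Since $\sigma>1$, every power of $\rho$ is $O(e^{\kappa_0\theta^\sigma/2})$.
By \eqref{decay},
\begin{equation}\label{qdecay}
\|e^{\kappa_0\theta^\sigma/2}\hat q\|_Q+\|\theta^{3/2}\hat p\|_Q\le C\|y_0\|.
\end{equation}
Hence $L^*(\chi_s\hat p)=\chi_s\hat q-\chi_s'\hat p\to\hat q$ in $L^2(Q)$ as
$s\to\infty$, and so $\hat p\in P_0$. Finally,
\[
q_R-\hat q=-\rho_R(\rho_Ry_R-\rho\hat y)-(1-\rho_R/\rho)\hat q .
\]
By \eqref{rate1}, the first term has norm at most
$CRe^{-c(\log R)^\sigma}\|y_0\|$, and the factor $R$ is absorbed because
$\sigma>1$. The second term is supported in $\{\theta\ge s_R\}$ and is estimated
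by \eqref{qdecay}.
\end{proof}

\section{Uniform estimates for Uzawa's algorithms}\label{sec:uzawa}

For $R<\infty$, the multiplier $q_R$ minimizes over $L^2(Q)$ the functional
\[
\cJ_R(q)=\tfrac12|q|_R^2+(\overline y,q)_Q,\qquad |q|_R^2=(\Lambda_Rq,q)_Q,\qquad
\Lambda_R=\rho_R^{-2}+M\rho_0^{-2}M^* .
\]
We have $|L^*p|_R^2=B_R(p,p)$ for $p\in P_0$, and $R^{-2}\le\Lambda_R\le\Lambda$ for
a number $\Lambda$ independent of $R$. Algorithms ALG~1 and ALG~2 of \cite{FMS} are
the optimal step gradient method and the conjugate gradient method for $\cJ_R$.
We start both from $q^0=0$. The $k$-th conjugate gradient iterate is then the
minimizer of $\cJ_R$ over
$\mathcal K_k=\operatorname{span}\{\overline y,\dots,\Lambda_R^{k-1}\overline y\}$.
The control $v^k=\rho_0^{-2}M^*q^k$ satisfies $\|v^k-v_R\|_{\cU}\le|q^k-q_R|_R$.

\begin{theorem}\label{thm:uzawa}
Let $m\ge1$. With constants independent of $R\in[2,\infty)$, $k\ge2$ and $y_0$,
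\[
|q^k-q_R|_R\le C\|y_0\|\times
\begin{cases}
\exp\big(-c(\log k)^{\min(\sigma,1)}\big)&\text{for the optimal step gradient method},\\
\exp\big(-c(\log k)^{\sigma}\big)&\text{for the conjugate gradient method}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The gradient method reads $q^{i+1}=q^i-r_id^i$, with $d^i=\cJ_R'(q^i)$,
$r_i\ge1/\Lambda$ and $\cJ_R(q^{i+1})=\cJ_R(q^i)-r_i\|d^i\|_Q^2/2$.
By convexity, every $\tilde q\in L^2(Q)$ satisfies
\[
\|q^{i+1}-\tilde q\|_Q^2\le\|q^i-\tilde q\|_Q^2-2r_i\big(\cJ_R(q^{i+1})-\cJ_R(\tilde q)\big).
\]
Summing, and using that $\cJ_R(q^i)$ decreases, we find
\begin{equation}\label{compare}
|q^k-q_R|_R^2\le|\tilde q-q_R|_R^2+\frac\Lambda k\|\tilde q\|_Q^2 .
\end{equation}
If $R\le k^{1/4}$, take $\tilde q=q_R$. Otherwise take $\tilde q=L^*(\chi_sp_R)$ with
$s=(\log k)/(4\beta_+)<s_R$. In both cases, \eqref{sR} and \eqref{decay} give
\[
\|\tilde q\|_Q\le Ck^{1/4}\|y_0\|,\qquad |\tilde q-q_R|_R\le Ce^{-c(\log k)^\sigma}\|y_0\|.
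\]
The first estimate follows from \eqref{compare}. The $k$-th gradient iterate lies in
$\mathcal K_k$, so the second estimate also follows if $\sigma\le1$.

Suppose $\sigma>1$ and fix an integer $j\ge1$. For $0\le i\le j$, put
\[
f_i=\Lambda_R^{-i}q_R,\qquad \kappa_i=\kappa_0\Big(1-\frac i{j+1}\Big),\qquad
N_i=\|e^{\kappa_i\theta_R^\sigma}\rho_R^{-1}f_i\|_Q .
\]
If $f_{i+1}=L^*p$ with $p\in P_0$, then $B_R(p,r)=(f_i,L^*r)_Q$ for all $r\in P_0$.
Lemma \ref{lem:agmon} and \eqref{sR} give $N_0\le C\|y_0\|$, $N_{i+1}\le CAN_i$ and
$\|f_j\|_Q\le AN_j$, where
\[
A=\sup_{s\ge0}\exp\Big(2\beta_+s-\frac{\kappa_0s^\sigma}{j+1}\Big)
\le\exp\big(Cj^{1/(\sigma-1)}\big).
\]
Thus $\|f_j\|_Q\le\exp(Cj^{\sigma/(\sigma-1)})\|y_0\|$. Since
$\Lambda_Rq_R=-\overline y$, the vector $q_R-(1-\Lambda_R/\Lambda)^kq_R$ belongs to
$\mathcal K_k$. By the spectral theorem,
\[
|q^k-q_R|_R\le\sqrt\Lambda\,\|f_j\|_Q\sup_{0\le x\le\Lambda}x^j\Big(1-\frac x\Lambda\Big)^k
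\le\exp\big(Cj^{\sigma/(\sigma-1)}-j\log k\big)\|y_0\|,
\]
because the supremum is at most $(j\Lambda/k)^j$. For large $k$, take
$j=\lfloor\epsilon(\log k)^{\sigma-1}\rfloor$ with $\epsilon>0$ small.
For the remaining $k$, use $|q^k-q_R|_R\le|q_R|_R\le C\|y_0\|$.
\end{proof}

\begin{remark}
By Theorems \ref{thm:rate} and \ref{thm:uzawa}, for any $R\ge k$ the $k$-th conjugate
gradient control is within $Ce^{-c(\log k)^\sigma}\|y_0\|$ of the exact null control
$\hat v$ in $\cU$.\Fin
\end{remark}

\section{Optimality of the rate for the original weights}\label{sec:lower}

Throughout this section we assume:
\begin{itemize}
\item[(H)] $m=1$, $a\equiv1$, $\overline\omega\subset\Omega$, and either $d=1$, or
$\Omega$ is a ball and $\omega$, $\eta$ and $b(\cdot,t)$ are invariant under the
rotations about its center.
\end{itemize}
The potential $b$ is still merely bounded.

From now on, $x$ denotes the distance to a fixed endpoint if $d=1$, and the
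distance to $\partial\Omega$ if $d\ge2$. We regard $\beta$ as a function of $x$ and set
\[
\xi=\sqrt{\beta+\beta'^2},\qquad \alpha=2(\beta'+i\xi),\qquad \ell=-\beta''-\tfrac12 .
\]
Since $-\beta''(0)=K_1(\lambda^2\eta'(0)^2+\lambda\eta''(0))$, we have $\ell(0)>0$ for
large $\lambda$ and $K_1$. We include this in the choice of the parameters.

The entire function $\erfc\zeta=\frac2{\sqrt\pi}\int_\zeta^\infty e^{-u^2}du$ has
non-real zeros, among them $\zeta_1\approx-1.3548+1.9915\,i$
\cite[\S7.13(ii)]{DLMF}. Put
\[
\Gamma=\frac{|\alpha|^2\sqrt\ell}{\xi}\Big|_{x=0},\qquad \gamma_1=\Gamma\,\Im\zeta_1>0 .
\]
The numbers $\Gamma\Im\zeta$ with $\erfc\zeta=0$ will be called \emph{exceptional}.
They form a countable set.

\begin{theorem}\label{thm:lower}
Assume {\rm(H)} and $\ell(0)>0$. There is $g_0\in L^2(\Omega)\setminus\{0\}$ such
that, for every $y_0\in L^2(\Omega)$ with $(y_0,g_0)\neq0$ and every $T'\in(0,T)$,
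\begin{equation}\label{lower}
\liminf_{R\to\infty}\frac{\log\|v_R-\hat v\|_{L^2(\omega\times(0,T'))}}{\sqrt{\log R}}
\ge-\frac{2\gamma_1}{\sqrt{\beta_+}} .
\end{equation}
For the same data, $\log\|q_R\|_Q/\log R\to1$.
\end{theorem}

The proof constructs a solution to the homogeneous optimality system whose weighted
size grows at most like $e^{(\gamma_1+\epsilon)\sqrt\theta}$. Pairing $\hat p$ with
it will show that $\hat p$ cannot be approximated too well by $p_R$.

\subsection{Conjugated forms}

Fix a small $\delta>0$ such that the collar $\{0\le x\le3\delta\}$ does not meet
$\overline\omega$ and $\ell>0$ there. For $d\ge2$ we work with radial functions
until Proposition \ref{prop:mode}. In the collar, we multiply them by the square
root of the area of the corresponding sphere. This identifies them isometrically
with functions of $x$ and turns $\Delta$ into $\partial_x^2$ plus a bounded
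potential. All computations in the collar are therefore one-dimensional.

Let $W$ be the complexification of $\rho^{-1}P$ (of its radial part if $d\ge2$),
with $\|w\|_W=\|\rho w\|_P$. Forms are now sesquilinear, and $W'$ is the antidual.
Set $Z=\rho^{-1}L^*\rho$ and
$\cE(w)=|Zw|+\theta^{3/2}|w|+\theta^{1/2}|\nabla w|$. By \eqref{carleman},
\begin{equation}\label{Wnorm}
c\|w\|_W\le\|\cE(w)\|_Q\le C\|w\|_W,\qquad
\|\theta^{1/2}\partial_\nu w\|_{L^2(\Sigma)}\le C\|w\|_W .
\end{equation}
A \emph{profile} is a smooth real function $\psi(x)$ that vanishes for $x\ge\delta$.
Given a profile, put $\phi=\psi\sqrt\theta$, $Z_\psi=e^{-\phi}Ze^\phi$ and
\[
\cB_\psi(w,r)=(Z_\psi w,Z_{-\psi}r)_Q+\iint_{Q_\omega}\theta^3w\overline r
=B_\infty(\rho e^\phi w,\rho e^{-\phi}r).
\]
In the collar,
\begin{equation}\label{Zpsi}
-Z_\psi=\partial_t+\partial_x^2+2(\theta\beta'+\phi_x)\partial_x
+\theta^2\xi^2+\theta^{3/2}\big(\tfrac12\psi+2\beta'\psi'\big)+O(\theta),
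\end{equation}
where the last term is a multiplication operator. In all of $Q$,
\begin{equation}\label{Zdiff}
|(Z_\psi-Z)w|\le C(\theta^{3/2}|w|+\theta^{1/2}|\nabla w|).
\end{equation}
So $\cB_\psi$ defines a bounded operator $W\to W'$. Here and below, constants may
depend on $\psi$.

Integrating by parts in $\Re(Zw,\theta w)_Q$, where the time derivative gives a
non-negative contribution, we get
$\|\theta^{1/2}\nabla w\|_Q^2\le C\|\theta^{3/2}w\|_Q\|w\|_W$.
Together with \eqref{Zdiff} and Young's inequality in $\cB_\psi(w,w)$, this gives
\begin{equation}\label{garding}
\|w\|_W\le C\|\cB_\psi w\|_{W'}+C\|\theta^{3/2}w\|_Q .
\end{equation}
Finally, for a smooth function $f$, let
$[f]=\sup\{\theta^{-3/2}(|f_t|+|\Delta f|)+\theta^{-1/2}|\nabla f|\}$.
By Leibniz's rule,
\begin{equation}\label{mult}
|Z_{\pm\psi}(fw)-fZ_{\pm\psi}w|\le C[f]\,\cE(w)\mathbf 1_{\supp f},\qquad
\cE(fw)\le C(\sup|f|+[f])\,\cE(w).
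\end{equation}

\subsection{The model problems}

Fix $x_*\in[0,\delta]$. In this subsection, $\xi$, $\alpha$, $\ell$ and
$z:=\psi/(2\alpha)+\psi'$ are evaluated at $x_*$. Let $\Pi$ be the plane of the
variables $(X,S)$; when $x_*=0$, we also allow $\Pi=\{X>0\}$. Define
\[
D=\partial_S+\alpha(\partial_X-\ell X),\qquad
\mathfrak b(u,g)=\big((D+\alpha z)u,(D-\alpha z)g\big)_{L^2(\R^2)},
\]
\[
\cV=\{u\in L^2(\R^2):Du\in L^2(\R^2),\ u=0\text{ outside }\Pi\},\qquad
\|u\|_{\cV}=\|Du\|_{L^2}.
\]
Compactly supported elements are dense in $\cV$ for the graph norm. They belong to
$H^1(\R^2)$, since $\Im\alpha\ne0$ makes $D$ elliptic. Hence $C_c^\infty(\Pi)$ is
dense in $\cV$.

\begin{lemma}\label{lem:model}
We have $\|u\|_{L^2}\le C\|u\|_{\cV}$, uniformly in $x_*$. Moreover:
\begin{itemize}
\item[\rm(a)] If $\psi(0)$ is not exceptional, then
$\|u\|_{\cV}\le C\|\mathfrak b(u,\cdot)\|_{\cV'}$ for all $u\in\cV$, with one
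constant for all the choices of $x_*$ and $\Pi$.
\item[\rm(b)] If $\psi(0)=\gamma_1$, $x_*=0$ and $\Pi=\{X>0\}$, then the infimum of
$\|\mathfrak b(u,\cdot)\|_{\cV'}/\|u\|_{\cV}$ over the non-zero
$u\in C_c^\infty(\Pi)$ is $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the Fourier transform in $S$, with dual variable $\varsigma$. Put
$s=-2\xi\varsigma/(\ell|\alpha|^2)$ and $Y=X+s$. After conjugation by
$\exp(2i\beta'\varsigma X/|\alpha|^2)$, the operator $D$ becomes $\alpha A$, where
$A=\partial_Y-\ell Y$. Thus $\cV$ and $\mathfrak b$ are direct integrals of
\[
H_s=\{u\in L^2(\R):Au\in L^2(\R),\ u=0\text{ for }Y<s\},\qquad
|\alpha|^2\big((A+z)u,(A-z)g\big)_{L^2}.
\]
For the half-plane, $s$ runs over $\R$. For the plane, every fiber is $H_{-\infty}$.
The identity
\begin{equation}\label{osc}
\|Au\|_{L^2}^2=\|u'\|_{L^2}^2+\ell^2\|Yu\|_{L^2}^2+\ell\|u\|_{L^2}^2
\end{equation}
proves the first claim and shows that $H_{-\infty}$ is compactly embedded in $L^2(\R)$.

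We compute the kernel of the form on $H_s$. If $u$ belongs to it, then
$f=(A+z)u$ solves $f'+(\ell Y+\overline z)f=0$ on $(s,\infty)$. So, for some $C_0\in\mathbb C$,
\[
\big(e^{-\ell Y^2/2+zY}u\big)'=C_0\,e^{-\ell Y^2+2iY\Im z}.
\]
The function being differentiated vanishes at both ends of $(s,\infty)$.
Hence $u\neq0$ requires
\begin{equation}\label{zero}
\int_s^\infty e^{-\ell Y^2+2iY\Im z}\,dY=0 .
\end{equation}
Conversely, under \eqref{zero}, integration from $+\infty$ gives a non-zero element
of the kernel with Gaussian decay. For $s=-\infty$, \eqref{zero} never holds.
For finite $s$ and $x_*=0$, we have $\Im z=-\psi(0)\xi/|\alpha|^2$, and
\eqref{zero} is equivalent to
\[
\erfc\big(\sqrt\ell\,s+i\psi(0)/\Gamma\big)=0 .
\]

(a) It suffices to prove the estimate on the fibers, uniformly. If it fails, there are
parameters $(x_{*,n},s_n)$ and unit vectors $u_n\in H_{s_n}$ whose images under the
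forms tend to $0$ in the dual norms. Testing with $u_n$ gives $\|u_n\|_{L^2}\ge c$
for large $n$. By \eqref{osc}, along a subsequence, $x_{*,n}$ converges and
$u_n\to u\neq0$, strongly in $L^2$ and weakly in $H_{-\infty}$. Then $s_n$ is
bounded above, and we may assume $s_n\to s\in[-\infty,\infty)$. Testing with
functions in $C_c^\infty(s,\infty)$ shows that $u$ is in the kernel of the limit
form on $H_s$. This is a contradiction.

(b) The choice $\sqrt\ell\,s=\Re\zeta_1$ gives $u=e^{i\varsigma S}u_0(X)\ne0$, with
$u_0(0)=0$ and Gaussian decay, such that $f=(D+\alpha z)u$ solves
$(D-\alpha z)^*f=0$ in $\Pi$. Let $\vartheta_N(S)=\vartheta(S/N)$, where
$\vartheta\in C_c^\infty(\R)$ is real and non-zero. Then
$\|\vartheta_Nu\|_{\cV}\ge c\sqrt N$, whereas
\[
\mathfrak b(\vartheta_Nu,g)=-(\vartheta_N'f,g)_{L^2}
+\big(\vartheta_N'u,(D-\alpha z)g\big)_{L^2}=O(N^{-1/2})\|g\|_{\cV}.
\]
We conclude by density.
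\end{proof}

\subsection{Rescaling near the final time}

Let $t_n\to T^-$, $x_n\to x_*$ in $[0,\delta]$, and $h=h_n=\sqrt{T-t_n}$.
We consider two cases: either $x_n=0$ for all $n$ and $\Pi=\{X>0\}$, or
$x_n/h_n\to\infty$ and $\Pi=\R^2$. With $\xi_n=\xi(x_n)$ and $\beta_n'=\beta'(x_n)$, set
\[
\Phi_n=\xi_n(h^{-1}+S)(X-2\beta_n'S),\qquad
\cT_nw(X,S)=h^{-1}e^{-i\Phi_n}w(x_n+hX,t_n+h^3S),
\]
and extend $\cT_nw$ by zero outside $\Pi$. This is defined on any fixed compact set
for large $n$. The \emph{$N$-box} at $(x_n,t_n)$ is the set
$|x-x_n|\le Nh$, $|t-t_n|\le Nh^3$.

\begin{lemma}\label{lem:limit}
For $g\in C_c^\infty(\Pi)$, put $g_n=\cT_n^{-1}g\in W$. Then
$\|g_n\|_W\to\|g\|_{\cV}$. If $\|w_n\|_W\le1$, then along a subsequence
$\cT_nw_n\rightharpoonup u$ in $L^2_{\rm loc}(\R^2)$, where $u\in\cV$,
$\|u\|_{\cV}\le1$ and, for all such $g$,
\[
\cB_\psi(w_n,g_n)\to\mathfrak b(u,g),\qquad \cB_\psi(g_n,w_n)\to\mathfrak b(g,u).
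\]
If moreover the $w_n$ are real and supported in the $N$-boxes at $(x_n,t_n)$, with
$N$ fixed, then
\begin{equation}\label{mass}
\|\theta^{3/2}w_n\|_Q^2\to2\|u\|_{L^2}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\theta=h^{-2}(1-hS)^{-1}$, and $h^3\cT_n$ preserves $L^2$ norms.
Since $\partial_X^2\Phi_n=0$, \eqref{Zpsi} gives, in $\Pi$,
\[
-h^3\cT_nZ_\psi\cT_n^{-1}=h\partial_X^2+\partial_S+\alpha_n\partial_X+d_n,
\]
where
\begin{align*}
\alpha_n&=2ih\,\partial_X\Phi_n+2h^2(\theta\beta'+\phi_x),\\
\Re d_n&=-h(\partial_X\Phi_n)^2+h^3\theta^2\xi^2
+h^3\theta^{3/2}(\tfrac12\psi+2\beta'\psi')+O(h),\\
\Im d_n&=\partial_S\Phi_n+2h^2(\theta\beta'+\phi_x)\,\partial_X\Phi_n .
\end{align*}
Here $\partial_X\Phi_n=\xi_n(h^{-1}+S)$ and
$\partial_S\Phi_n=\xi_n(X-2\beta_n'h^{-1}-4\beta_n'S)$.
Since $\beta\in C^2$ and $(\xi^2)'=-2\ell\beta'$, we have, locally uniformly,
\begin{align*}
h^2(\theta\beta'+\phi_x)&=\beta_n'+h(\beta'S+\beta''X+\psi')+o(h),\\
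h^3\theta^2\xi^2&=h^{-1}\xi_n^2+2\xi^2S-2\ell\beta'X+o(1).
\end{align*}
The unindexed coefficients on the right are evaluated at $x_*$. The terms of order
$h^{-1}$ in $d_n$ cancel, and so do the terms in $S$. We obtain, locally uniformly,
\begin{equation}\label{coef}
\alpha_n\to\alpha,\qquad \partial_X\alpha_n\to0,\qquad d_n\to-\alpha\ell X+\alpha z .
\end{equation}
Consequently, $-h^3\cT_nZ_{\pm\psi}g_n\to(D\pm\alpha z)g$ strongly in $L^2$.
The case $\psi=0$ gives $\|g_n\|_W\to\|g\|_{\cV}$.

By \eqref{Wnorm}, the functions $u_n=\cT_nw_n$ have a weak local limit
$u\in L^2(\R^2)$ along a subsequence. In the half-plane case, $u_n(0,\cdot)=0$, and
the boundary estimate in \eqref{Wnorm} reads
\begin{equation}\label{trace}
\|h\,\partial_Xu_n(0^+,\cdot)\|_{L^2_{\rm loc}}=O(\sqrt h).
\end{equation}
So the boundary term created by the extension by zero tends to $0$. By \eqref{coef},
\[
-h^3\cT_nZ_{\pm\psi}w_n\rightharpoonup(D\pm\alpha z)u
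\]
as distributions on all of $\R^2$. The left-hand sides are bounded in $L^2$, so the
convergence is also weak in $L^2_{\rm loc}$. The case $\psi=0$ gives $u\in\cV$ and
$\|u\|_{\cV}\le1$. Pairing weak and strong limits gives the convergence of the forms.

To prove \eqref{mass}, let $\tilde w_n=e^{i\Phi_n}u_n$. These functions are real and
supported in a fixed compact set. By \eqref{Wnorm}, $\tilde w_n$ and
$h\partial_X\tilde w_n$ are bounded in $L^2$. Freezing the coefficients of $Z$, we get
\[
\big(\partial_S+h\partial_X^2+2\beta_n'\partial_X+h^{-1}\xi_n^2\big)\tilde w_n
=F_n+k_n(S)\,\delta_0(X)\quad\text{in }\R^2 .
\]
Here $F_n$ is bounded in $L^2$, and $k_n\to0$ in $L^2$ by \eqref{trace}
($k_n=0$ if $\Pi=\R^2$). The symbol of this operator is
$i(\varsigma+2\beta_n'\upsilon)-h\upsilon^2+h^{-1}\xi_n^2$, and
\[
|h\upsilon^2-h^{-1}\xi_n^2|\ge\xi_n\big||\upsilon|-h^{-1}\xi_n\big|.
\]
So the modulus of the symbol is at least $c\,\mathrm{dist}_n$, where
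$\mathrm{dist}_n$ is the distance from $(\upsilon,\varsigma)$ to the two points
$\pm h^{-1}\xi_n(1,-2\beta_n')$. Writing $\mathcal F$ for the unitary Fourier
transform, we deduce that, for $\varrho\ge1$,
\[
\iint_{\{\mathrm{dist}_n>\varrho\}}|\mathcal F\tilde w_n|^2
\le C\varrho^{-2}\|F_n\|_{L^2}^2+C\varrho^{-1}\|k_n\|_{L^2}^2 .
\]
For large $n$, the two discs of radius $\varrho$ are disjoint. They carry the same
mass, because $\tilde w_n$ is real. After translation of the first disc to the
origin, $\mathcal F\tilde w_n$ becomes
$\mathcal F(e^{i\xi_nS(X-2\beta_n'S)}u_n)$. As the supports are fixed, this
converges pointwise and boundedly to $\mathcal F(e^{i\xi S(X-2\beta'S)}u)$.
Letting $n\to\infty$ and then $\varrho\to\infty$ proves \eqref{mass}.
\end{proof}

\begin{proposition}\label{prop:fredholm}
Let $\psi$ be a profile.
\begin{itemize}
\item[\rm(a)] If $\psi(0)$ is not exceptional, then $\cB_\psi:W\to W'$ has
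finite-dimensional kernel and closed range.
\item[\rm(b)] If $\psi(0)=\gamma_1$, then the infimum of
$\|\cB_\psi w\|_{W'}/\|w\|_W$ over the non-zero $w\in W$ vanishing near $t=T$ is $0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We first claim that there is $\epsilon_0>0$, \emph{independent of $N$}, such that
\begin{equation}\label{local}
\epsilon_0\|w\|_W\le\|\cB_\psi w\|_{W'}
\end{equation}
whenever $w$ is supported in the $N$-box at a point $(x_0,t_0)$ with
$x_0\le\delta$ and $T-t_0$ small enough, depending on $N$.
The coefficients are real, so it suffices to consider real $w$.

If \eqref{local} fails for some $N$, there are real unit vectors $w_n$, supported in
$N$-boxes at points $(x_n,t_n)$ with $t_n\to T$, such that
$\|\cB_\psi w_n\|_{W'}\le\epsilon_0$. Along a subsequence, $x_n$ converges and
$x_n/h_n$ either tends to infinity or is bounded. In the second case, we replace
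$x_n$ by $0$ and enlarge $N$. Lemma \ref{lem:limit} gives $u\in\cV$ with
$\|\mathfrak b(u,\cdot)\|_{\cV'}\le\epsilon_0$. By Lemma \ref{lem:model},
$\|u\|_{L^2}\le C\epsilon_0$. Then \eqref{garding} and \eqref{mass} give
$1\le C\epsilon_0$, with $C$ independent of $N$. This proves the claim.

We now patch these estimates together. Let $\tilde x$ be a smooth function on
$\overline\Omega$ (radial if $d\ge2$), equal to $x$ in the collar and at least
$3\delta$ elsewhere. Take $\vartheta\in C_c^\infty(-1,1)$ with
$\sum_{j\in\mathbb Z}\vartheta(\cdot-j)=1$ and, for $N\ge1$, set
\[
\vartheta_{jk}=\vartheta\big(\sqrt\theta/N-j\big)\,\vartheta\big(\tilde x\sqrt\theta/N-k\big).
\]
This partition of unity has overlap at most $4$, and $[\vartheta_{jk}]\le C/N$.
For large $j$, \eqref{local} holds for $\vartheta_{jk}w$, if we take
$\epsilon_0\le1$. Indeed, if $\supp\vartheta_{jk}$ meets $\{x\le\delta\}$, it lies
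in a $CN$-box of the above kind. Otherwise
$\cB_\psi(\vartheta_{jk}w,\vartheta_{jk}w)=\|\vartheta_{jk}w\|_W^2$.
For the remaining $j$ we use \eqref{garding}. Thus, for some $T_N<T$,
\[
\|w\|_W^2\le C\sum_{j,k}\|\vartheta_{jk}w\|_W^2
\le C\sum_{j,k}\|\cB_\psi(\vartheta_{jk}w)\|_{W'}^2+C_N\|w\|^2_{L^2(\Omega\times(0,T_N))}.
\]
By \eqref{mult},
\[
\|\cB_\psi(\vartheta_{jk}w)-\vartheta_{jk}\cB_\psi w\|_{W'}
\le CN^{-1}\|\cE(w)\|_{L^2(\supp\vartheta_{jk})}.
\]
Also, $\|\sum\vartheta_{jk}r_{jk}\|_W^2\le C\sum\|r_{jk}\|_W^2$ for finite sums.
By duality, $\sum\|\vartheta_{jk}F\|_{W'}^2\le C\|F\|_{W'}^2$ for $F\in W'$. Hence
\[
\|w\|_W^2\le C\|\cB_\psi w\|_{W'}^2+CN^{-2}\|w\|_W^2+C_N\|w\|^2_{L^2(\Omega\times(0,T_N))},
\]
with $C$ independent of $N$. For large $N$, the middle term is absorbed.
The restriction $W\to L^2(\Omega\times(0,T_N))$ is compact, because
$w\mapsto\chi_s\rho w$ is bounded from $W$ to $P_0$ for each $s$. An estimate from
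below up to a compact term implies (a).

(b) For $u\in C_c^\infty(\{X>0\})$, let $w_n=\cT_n^{-1}u$, with $x_n=0$. Apply
Lemma \ref{lem:limit} to unit vectors at which the functionals $\cB_\psi w_n$ attain
their norms. This gives
$\limsup\|\cB_\psi w_n\|_{W'}\le\|\mathfrak b(u,\cdot)\|_{\cV'}$. Since
$\|w_n\|_W\to\|u\|_{\cV}$, Lemma \ref{lem:model}(b) concludes the proof.
\end{proof}

\subsection{A slowly growing solution}

\begin{lemma}\label{lem:kernel}
If $\psi\ge0$ is a profile and $\psi(0)>\gamma_1$ is not exceptional, then
$\ker\cB_\psi\neq\{0\}$.
\end{lemma}

\begin{proof}
Suppose that the kernel is trivial. By Proposition \ref{prop:fredholm}(a),
\begin{equation}\label{below}
\|w\|_W\le C\|\cB_\psi w\|_{W'}\qquad\forall w\in W .
\end{equation}
Let $\tau=\gamma_1/\psi(0)\in(0,1)$. Take $w\in W$ vanishing near $T$ and put
$F=\cB_{\tau\psi}w$. Then $F$ also vanishes near $T$, so
$\zeta\mapsto e^{\zeta\phi}F\in W'$ is entire and grows polynomially in vertical
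strips. The operator $\cB_0$ is the Riesz isomorphism of $W$. Define
\[
U(\zeta)=e^{-\zeta\phi}\,\cB_0^{-1}(e^{\zeta\phi}F),\qquad 0\le\Re\zeta\le1 .
\]
Since $\phi\ge0$, \eqref{mult} shows that multiplication by $e^{-\zeta\phi}$ has
norm at most $C(1+|\zeta|)^2$ on $W$ in this strip. By the density of the functions
vanishing near $T$, this family is strongly continuous in the strip and holomorphic
inside it. Thus $U$ is continuous, holomorphic inside the strip and of polynomial
growth. Moreover, $U(\tau)=w$.

For $\Re\zeta=0$, we have $\|U(\zeta)\|_W\le C(1+|\zeta|)^4\|F\|_{W'}$, with $C$
independent of $w$. For $\Re\zeta=1$, we have
$\cB_\psi(e^{i\phi\Im\zeta}U(\zeta))=e^{i\phi\Im\zeta}F$, and \eqref{below} gives the
same bound. The three-lines theorem, applied to $e^{\zeta^2}U(\zeta)$, yields
$\|w\|_W\le C\|\cB_{\tau\psi}w\|_{W'}$. This contradicts
Proposition \ref{prop:fredholm}(b).
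\end{proof}

Choose profiles $\psi_1\ge\psi_2\ge\dots\ge0$ whose supports shrink to $\{x=0\}$,
such that the numbers $\psi_j(0)=\max\psi_j$ are not exceptional and decrease to
$\gamma_1$.

\begin{proposition}\label{prop:mode}
There is a real function $p^\sharp$, with the regularity of the elements of $P$ on
every $(0,T')$, $T'<T$, such that $p^\sharp(0)\neq0$ and
\begin{equation}\label{mode}
B_\infty(p^\sharp,r)=0\quad\forall r\in P_c,\qquad
e^{-\psi_j\sqrt\theta}E(p^\sharp)\in L^2(Q)\quad\forall j .
\end{equation}
\end{proposition}

\begin{proof}
The space $\mathcal N_j=\rho e^{\psi_j\sqrt\theta}\ker\cB_{\psi_j}$ consists of the
$p\in\rho e^{\psi_j\sqrt\theta}W$ such that $B_\infty(p,r)=0$ for all $r\in P_c$.
(If $d\ge2$, a general $r$ may be replaced by its average over the rotations.)
Multiplication by $e^{-(\psi_j-\psi_{j+1})\sqrt\theta}$ preserves $W$, so
$\mathcal N_{j+1}\subset\mathcal N_j$. By Proposition \ref{prop:fredholm} and
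Lemma \ref{lem:kernel}, these spaces are finite-dimensional and non-trivial.
They are also stable under conjugation. Hence their intersection contains a real
$p^\sharp\neq0$, and \eqref{mode} holds.

Suppose $p^\sharp(0)=0$. By \eqref{mode} and transposition,
$y^\sharp=-\rho^{-2}L^*p^\sharp$ solves \eqref{state} on each $(0,T')$, with control
$\rho_0^{-2}p^\sharp$ and zero initial datum. So $U=(y^\sharp,p^\sharp)$ satisfies
\[
\|U'+\mathcal AU\|\le C_{T'}\|U\|\ \text{ on }(0,T'),\qquad U(0)=0,
\]
where $\mathcal A=\operatorname{diag}(-\Delta,\Delta)$, with Dirichlet conditions, is
self-adjoint. We use the classical uniqueness argument for such inequalities
(cf.\ \cite{AN}). Let $\varphi=k(T'-t)^2$. If $V$ vanishes at $0$ and $T'$, then
$2\int_0^{T'}(V',(\mathcal A-\varphi')V)=2k\int_0^{T'}\|V\|^2$.
Take $V=e^\varphi\vartheta U$, where $\vartheta$ is smooth, equals $1$ on $[0,T'']$
for some $T''<T'$, and vanishes at $T'$. We get
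\[
2k\int_0^{T'}e^{2\varphi}\|\vartheta U\|^2
\le2C_{T'}^2\int_0^{T'}e^{2\varphi}\|\vartheta U\|^2
+2\int_{T''}^{T'}e^{2\varphi}\|\vartheta'U\|^2 .
\]
Since $\varphi$ decreases, letting $k\to\infty$ gives $U=0$ on $(0,T'')$.
As $T''<T$ is arbitrary, $p^\sharp=0$, a contradiction.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $g_0=p^\sharp(0)$ and fix $y_0$ with $(y_0,g_0)\neq0$. In this proof, constants
may depend on $y_0$, $T'$ and a number $\epsilon\in(0,\beta_+/3)$. For $p\in P$ and
large $s$, put $\Theta_s(p)=B_\infty(p,\chi_sp^\sharp)$. By \eqref{dual} and \eqref{sR},
\begin{equation}\label{pair}
\Theta_s(\hat p)=-(y_0,g_0),\qquad \Theta_{s_R}(p_R)=-(y_0,g_0)
\end{equation}
for large $s$ and $R$. Subtracting $B_\infty(\chi_sp,p^\sharp)=0$ from $\Theta_s(p)$,
we find
\[
|\Theta_s(p)|=\Big|\iint_Q\rho^{-2}\chi_s'\,(p\,L^*p^\sharp-p^\sharp L^*p)\Big|
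\le C\iint_{\Omega\times I_s}E(p)E(p^\sharp),
\]
where $I_s=\{t:\sqrt s-1\le\sqrt\theta\le\sqrt s\}$. Choose $j$ such that
$\psi_j\le\gamma_1+\epsilon$, and $\beta\ge\beta_+-\epsilon$ on $\supp\psi_j$.
By \eqref{mode},
\begin{equation}\label{T1}
|\Theta_s(p)|\le Ce^{(\gamma_1+\epsilon)\sqrt s}\|p\|_P\qquad\forall p\in P .
\end{equation}
For $p\in P_0$ we split the integral. The $L^2$ norm of $E(p^\sharp)$ on
$(\Omega\setminus\supp\psi_j)\times I_s$ tends to $0$. That of $E(p)$ on
$\supp\psi_j\times I_s$ is at most
$Cs^{3/2}e^{-(\beta_+-\epsilon)(\sqrt s-1)^2}\|L^*p\|_Q$. Hence
\begin{equation}\label{T2}
|\Theta_s(p)|\le o(1)\|p\|_P+Ce^{-(\beta_+-2\epsilon)s}\|L^*p\|_Q\qquad\forall p\in P_0,
\end{equation}
where $o(1)\to0$ as $s\to\infty$, independently of $p$. Recall also that
$B_R(p_R,p_R)\le C$, so that $\|p_R\|_P\le C$ and $\|q_R\|_Q\le CR$.

First take $s=s_R$. Then \eqref{pair} and \eqref{T2} give
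$\|q_R\|_Q\ge cR^{1-2\epsilon/\beta_+}$ for large $R$. Thus
$\log\|q_R\|_Q/\log R\to1$.

Next take $s=(\log R)/(\beta_+-3\epsilon)$. By \eqref{T2}, $\Theta_s(p_R)\to0$, so
$\Theta_s(p_R-\hat p)\to(y_0,g_0)$. For large $R$, \eqref{sandwich} and \eqref{T1} give
\begin{equation}\label{gap}
\big(y_0,(p_R-\hat p)(0)\big)=2(V_\infty-V_R)\ge\|p_R-\hat p\|_P^2
\ge c\,e^{-2(\gamma_1+\epsilon)\sqrt s}.
\end{equation}

It remains to pass to the controls. Let $\pi=p_R-\hat p$. For large $R$ and $t<T'$,
we have $\rho_R=\rho$, so
\[
L^*\pi=-\rho^2M(v_R-\hat v)\ \text{ in }\Omega,\qquad
\pi=\rho_0^2(v_R-\hat v)\ \text{ in }\omega .
\]
Apply Lemma \ref{lem:carleman} with final time $T'$ and its own weights. Together with
the energy estimate for \eqref{state} on $(0,T')$, it gives
\[
\|\pi(0)\|\le C\big(\|L^*\pi\|_{L^2(\Omega\times(0,T'))}+\|\pi\|_{L^2(\omega\times(0,T'))}\big)
\le C\|v_R-\hat v\|_{L^2(\omega\times(0,T'))}.
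\]
Combining this with \eqref{gap} and letting $\epsilon\to0$, we obtain \eqref{lower}.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:lower}, if $(y_0,g_0)\neq0$ and $R$ is large,
\[
e^{-C\sqrt{\log R}}\le\|v_R-\hat v\|_{L^2(Q_\omega)}\le e^{-c\sqrt{\log R}},
\]
and the same holds in $\cU$. The stable values of $\|q_R\|_Q$ in
\cite[Table 1]{FMS} do not conflict with the theorem. They were computed in a square,
with a small $K_1$ and a fixed time step.\Fin
\end{remark}

\section{Summary and open questions}\label{sec:end}

The accuracy of the truncation depends strongly on the power $m$ in the weight.
For $m=1$, the error is $O(e^{-c\sqrt{\log R}})$, and no algebraic rate holds in
general. For $m=2$, Theorem \ref{thm:rate} gives an algebraic rate. For $m>2$, the
whole saddle-point converges faster than any power of $1/R$, and the conjugate
gradient error decays faster than any power of $1/k$, uniformly in $R$. The limit
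$\hat v$ depends on $m$, but it is always an exact null control of \eqref{state}.

Several questions are not settled here. We have not proved the lower bound for
$d\ge2$ without radial symmetry, and the constants in our upper and lower bounds do
not match. We do not claim that $\sigma$ is optimal for $m>1$, nor that \eqref{rate2}
or the iteration bounds are optimal. Finally, all our estimates concern the
continuous problems; their counterparts after discretization remain to be studied.

\begin{thebibliography}{99}

\bibitem{Agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of
Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{AN} S. Agmon and L. Nirenberg, Properties of solutions of ordinary
differential equations in Banach space, \emph{Comm. Pure Appl. Math.} 16 (1963).

\bibitem{Boyer} F. Boyer, On the penalised HUM approach and its applications to the
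numerical approximation of null-controls for parabolic problems,
\emph{ESAIM Proc.} 41 (2013), 15--58.

\bibitem{CGL} C. Carthel, R. Glowinski and J.-L. Lions, On exact and approximate
boundary controllabilities for the heat equation: a numerical approach,
\emph{J. Optim. Theory Appl.} 82 (1994).

\bibitem{Christ} M. Christ, Off-diagonal decay of Bergman kernels: on a conjecture of
Zelditch, arXiv:1308.5644.

\bibitem{Delin} H. Delin, Pointwise estimates for the weighted Bergman projection
kernel in $\mathbb C^n$, using a weighted $L^2$ estimate for the $\bar\partial$
equation, \emph{Ann. Inst. Fourier} 48 (1998), 967--997.

\bibitem{FCG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for
parabolic systems and applications to controllability,
\emph{SIAM J. Control Optim.} 45 (2006).

\bibitem{FCGIP} E. Fern\'andez-Cara, S. Guerrero, O. Yu. Imanuvilov and J.-P. Puel,
Local exact controllability of the Navier--Stokes system,
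\emph{J. Math. Pures Appl.} 83 (2004).

\bibitem{FMS} E. Fern\'andez-Cara, R. Morales and D. A. Souza, Numerical null
controllability of parabolic PDEs using Lagrangian methods, arXiv:2411.14031.

\bibitem{FCM1} E. Fern\'andez-Cara and A. M\"unch, Strong convergent approximations of
null controls for the 1D heat equation, \emph{SeMA J.} 61 (2013).

\bibitem{FCM2} E. Fern\'andez-Cara and A. M\"unch, Numerical exact controllability of
the 1D heat equation: duality and Carleman weights,
\emph{J. Optim. Theory Appl.} 163 (2014).

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution
Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GSS} L. Gr\"une, M. Schaller and A. Schiela, Abstract nonlinear sensitivity
and turnpike analysis and an application to semilinear parabolic PDEs,
arXiv:2008.13001.

\bibitem{Kwon} S.-S. Kwon, Quantitative soft-to-hard terminal constraint convergence
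for the heat equation, arXiv:2605.14060.

\bibitem{LM} R. B. Lockhart and R. C. McOwen, Elliptic differential operators on
noncompact manifolds, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 12 (1985).

\bibitem{MS} A. M\"unch and D. A. Souza, A mixed formulation for the direct
approximation of $L^2$-weighted controls for the linear heat equation,
\emph{Adv. Comput. Math.} 42 (2016); arXiv:2402.06713.

\bibitem{DLMF} F. W. J. Olver et al.\ (eds.), \emph{NIST Handbook of Mathematical
Functions}, Cambridge University Press, 2010.

\bibitem{RRS} V. Rabinovich, S. Roch and B. Silbermann, \emph{Limit Operators and Their
Applications in Operator Theory}, Birkh\"auser, 2004.

\end{thebibliography}
\end{document}
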